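# Minimax rates for nonparametric modal regression with a mismeasured covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the mode $m(x)$ of $Y$ given $X=x$ when the scalar $X$ is observed with additive error of known distribution. We assume that the mode is unique and nondegenerate in a given rectangle, that $m$ is $\alpha$-Hölder, and that the $y$-derivative of the bounded joint density is $\beta$-Hölder in $y$, with $\alpha>0$ and $\beta\ge1$ known. The density need not be smooth in $x$. For ordinary smooth error of order $b$, the minimax rate in pointwise and $L^2$ loss is $n^{-1/D}$, where $D=2+3/\beta+1/\alpha+2b/\min(\alpha,\beta)$. In uniform loss, $n$ is replaced by $n/\log n$. For super smooth error with a finite moment of some positive order, all three rates are $(\log n)^{-\min(\alpha,\beta)/b}$. Under the smoothness assumed by Zhou and Huang (2016), this improves their rates $n^{-1/(b+4)}$ and $(\log n)^{-2/b}$ to the optimal $n^{-3/(2b+10)}$ and $(\log n)^{-3/b}$. If $\alpha>\beta$, the minimax rate is strictly faster at stationary points of $m$. We determine it there, up to a logarithmic factor in one borderline case, and attain it without knowing where these points are. Under ordinary smooth error, no estimator adapts pointwise to both $\alpha$ and $\beta$.

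**MSC:** Primary 62G08; secondary 62G20, 62C20.

**Keywords:** Conditional mode, corrected score, deconvolution, minimax rate, variable bandwidth.

## 1. Introduction

When a response is skewed, its most likely value given a covariate can be more informative than its mean. For error-free data, Chen et al. (2016) estimated conditional modes from a kernel estimator of the joint density, and Yao and Xiang (2016) fitted local polynomials to the mode curve. For error-prone covariates, Ioannides and Matzner-Løber (2004) and Zhou and Huang (2016) used the modes of deconvoluting density estimators. Zhou and Huang obtained pointwise, integrated and uniform error rates. They asked whether their rates are minimax, and reported that steep and flat curves seem to need different bandwidths. Later work treats parametric mode curves (Li and Huang, 2019; Shi et al., 2021; Liu and Huang, 2022) or the conditional density itself (Huang and Zhou, 2020). Optimal rates are known for mean regression with measurement error (Fan and Truong, 1993) and for the mode of a single deconvolved density (Wieczorek, 2010). We know of no such result for a nonparametric mode curve with a mismeasured covariate.

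We show that the rates of Zhou and Huang are not minimax under their smoothness condition, and we find the minimax rates over much larger classes. The main idea is that deconvolution is needed only up to a frequency set by the smoothness and local steepness of the curve, however rough the density is in $x$. Section 2 builds an estimator on this idea. Section 3 gives its convergence rates and the corresponding lower bounds. Section 4 establishes a limit on bandwidth selection, and Section 5 discusses what remains open. Conditions and proofs are in the appendices.

## 2. Nonparametric estimation of a mode curve

### 2.1 Data and measurement error model

Let $(X_i,Y_i,U_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,U)$. The pair $(X,Y)$ has density $p$, and $U$ is independent of it. We observe $Y_i$ and $W_i=X_i+U_i$. The density $f_U$ of $U$ is known and its characteristic function $\phi_U$ has no zeros. Put
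$$\kappa(T)=\max_{|t|\le T}|\phi_U(t)|^{-1}.$$

We work in a rectangle, rescaled to $\mathscr X\times\mathscr Y=[0,1]\times[-1,1]$, which need not be the support of $p$. For $x\in\mathscr X$, let $m(x)$ be the mode of $p(x,\cdot)$ in $\mathscr Y$. Subscripts $y$ denote partial derivatives.

The class $\mathcal P=\mathcal P(\alpha,\beta)$ is defined by (P1)–(P3) in Appendix A. In brief, $p$ is bounded, $p_y(x,\cdot)$ is $\beta$-Hölder, $m$ is $\alpha$-Hölder, and the mode is unique and nondegenerate. The density may be discontinuous in $x$, and it may have other modes away from the rectangle. Write $d=\lceil\alpha\rceil-1$ and $d'=\lceil\beta\rceil-1$.

### 2.2 Local polynomial estimator

We use three bandwidths $\mathbf h=(h_0,h_1,h_2)\in(0,1)^3$. A polynomial is fitted over a window of half-width $h_1$, the response is smoothed at scale $h_2$, and deconvolution uses frequencies up to $1/h_0$. Define
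$$\epsilon_{\mathbf h}=h_2^\beta,\qquad \nu_{\mathbf h}=\frac{n\epsilon_{\mathbf h}^2h_1h_2^3}{\kappa^2(1/h_0)}.$$
Call $\mathbf h$ *admissible* if
$$h_1^\alpha\le\epsilon_{\mathbf h},\qquad h_1h_2\le h_0\le h_1,\qquad \nu_{\mathbf h}\ge1. \tag{2.1}$$

Fix $x\in\mathscr X$. With $u=(z-x)/h_1$, let $\mathbf u(z)=(1,u,\dots,u^d)^{\mathsf T}$ and $P_\theta(z)=\theta^{\mathsf T}\mathbf u(z)$. The coefficients range over the finite set
$$\Theta_{\mathbf h}=\bigl\{\theta\in\epsilon_{\mathbf h}\mathbb Z^{d+1}:\ |\theta_0|\le1,\ |\theta_r|\le\min(h_1^{1/2},\,h_1h_2/h_0)\text{ for }1\le r\le d\bigr\}.$$
For the $N$ integers $j$ with $|j|\le h_1/h_0$, put $z_j=x+jh_0$ and $y_j=P_\theta(z_j)$. With the kernels $K_1,K_2$ of Appendix A, define
$$\psi_{\mathbf h,\theta}(z,y)=\frac{\mathbf u(z)}{Nh_0}\sum_jK_1\Bigl(\frac{z-z_j}{h_0}\Bigr)\sum_{l=0}^{d'}\frac{\{P_\theta(z)-y_j\}^l}{l!\,h_2^{l+2}}K_2^{(l+1)}\Bigl(\frac{y_j-y}{h_2}\Bigr). \tag{2.2}$$
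Integrating the inner sum against $p(z,\cdot)$ approximates $p_y\{z,P_\theta(z)\}$, which is zero when $P_\theta(z)=m(z)$.

As a function of $z$, each term of (2.2) is a polynomial times a rescaled copy of $K_1$. Hence $\mathcal F\psi_{\mathbf h,\theta}(t,y)=\int e^{-\mathrm itz}\psi_{\mathbf h,\theta}(z,y)\,dz$ vanishes for $|t|>1/h_0$, and we may define
$$\psi^*_{\mathbf h,\theta}(w,y)=\frac1{2\pi}\int e^{\mathrm itw}\frac{\mathcal F\psi_{\mathbf h,\theta}(t,y)}{\phi_U(t)}\,dt,\qquad \hat\Psi_{\mathbf h}(\theta)=\frac1n\sum_{i=1}^n\psi^*_{\mathbf h,\theta}(W_i,Y_i).$$
By Fourier inversion, $\hat\Psi_{\mathbf h}(\theta)$ has mean $\Psi_{\mathbf h}(\theta)=E\psi_{\mathbf h,\theta}(X,Y)$. This is a corrected score in the sense of Nakamura (1990). Its building blocks are the deconvoluting kernels of Stefanski and Carroll (1990) and Delaigle et al. (2009).

Given a finite family $\mathcal H$ of admissible triples, set
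$$(\hat{\mathbf h},\hat\theta)\in\operatorname*{argmin}_{\mathbf h\in\mathcal H,\ \theta\in\Theta_{\mathbf h}}\bigl\{|\hat\Psi_{\mathbf h}(\theta)|+\epsilon_{\mathbf h}\bigr\},\qquad \hat m(x)=\hat\theta_0. \tag{2.3}$$
Here $|\cdot|$ is the Euclidean norm, and ties are broken in a fixed order.

## 3. Asymptotic properties

### 3.1 Preliminary

For an estimator $\hat m$ we consider
$$\Delta_n(x)=|\hat m(x)-m(x)|,\qquad \mathrm{MISE}=E\int_{\mathscr X}\Delta_n^2(x)\,dx,\qquad \Delta_n=\sup_{x\in\mathscr X}\Delta_n(x).$$
Positive constants $c,C$ may change from line to line. They do not depend on $n$, $x$, the bandwidths or the particular $p\in\mathcal P$.

**Definition 3.1.** $U$ is *ordinary smooth of order $b>0$* if $\kappa(T)\le C_UT^b$ for $T\ge1$, and $\phi_U$ is differentiable with $|\phi_U(t)|+|\phi_U'(t)|\le C|t|^{-b}$ for large $|t|$.

**Definition 3.2.** $U$ is *super smooth of order $b>0$* if $\kappa(T)\le\exp(C_UT^b)$ for $T\ge1$, and $|\phi_U(t)|\le\exp(-c|t|^b)$ for large $|t|$.

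These definitions include the error laws of Zhou and Huang (2016). Our upper bounds use only the inequalities for $\kappa$.

### 3.2 Error bounds associated with $\hat m(x)$

Let $\theta^*=\theta^*_{\mathbf h}$ have coordinates $m^{(r)}(x)h_1^r/r!$, $0\le r\le d$. The next two lemmas, proved in Appendices C and D, control the mean and the fluctuation of the score. In both, $p\in\mathcal P$, $x\in\mathscr X$, $\mathbf h$ is admissible and $\theta\in\Theta_{\mathbf h}$.

**Lemma 3.1.** *There are constants $c_1,\epsilon_0>0$ such that, if $\epsilon_{\mathbf h}\le\epsilon_0$,*
$$c_1|\theta-\theta^*|-C\epsilon_{\mathbf h}\le|\Psi_{\mathbf h}(\theta)|\le C(|\theta-\theta^*|+\epsilon_{\mathbf h}).$$

**Lemma 3.2.** *There is a constant $c_2>0$ such that, for $s\ge1$,*
$$P\{|\hat\Psi_{\mathbf h}(\theta)-\Psi_{\mathbf h}(\theta)|>s\epsilon_{\mathbf h}\}\le C\exp(-c_2\nu_{\mathbf h}s).$$

Say that $\mathbf h$ *fits at $x$* if
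$$h_0h_1^{r-1}|m^{(r)}(x)|\le h_2\qquad\text{for }1\le r\le d. \tag{3.1}$$
Then, inside the window, the curve moves by $O(h_2)$ over a distance $h_0$. A flatter curve allows a larger $h_0$ and so needs less deconvolution. Lemma 3.1 does not assume (3.1), so a triple that does not fit cannot mislead (2.3).

**Theorem 3.1.** *Let every $\mathbf h\in\mathcal H$ be admissible with $\epsilon_{\mathbf h}\le\epsilon_0$. If $p\in\mathcal P$ and $\mathbf g\in\mathcal H$ fits at $x\in\mathscr X$, then*
$$P\{\Delta_n(x)>Ct^2\epsilon_{\mathbf g}\}\le C\sum_{\mathbf h\in\mathcal H}e^{-\nu_{\mathbf h}t}\qquad\text{for all }t\ge1.$$
*This holds for every error law whose characteristic function has no zeros, and $C,\epsilon_0$ do not depend on that law.*

### 3.3 Asymptotic optimal bandwidths and minimax rates

For $k=1,\dots,d+1$, define
$$\mathcal P_k(x)=\{p\in\mathcal P:\ m^{(r)}(x)=0\text{ for }1\le r<k\}.$$
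Thus $\mathcal P_1(x)=\mathcal P$, and $\mathcal P_2(x)$ consists of the densities whose curve is stationary at $x$. Put $\gamma_k=\min(\alpha,k\beta)$ and
$$D_k=2+\frac3\beta+\frac{1+2b}{\gamma_k}-\{1-2b(k-1)\}_+\Bigl(\frac1{\gamma_k}-\frac1\alpha\Bigr). \tag{3.2}$$
In particular, $D_1=2+3/\beta+1/\alpha+2b/\min(\alpha,\beta)$. The rates are
$$
\begin{aligned}
r_{n,k}&=n^{-1/D_k}, & \bar r_n&=(\log n/n)^{1/D_1} &&\text{for ordinary smooth }U,\\
r_{n,k}&=(\log n)^{-\gamma_k/b}, & \bar r_n&=(\log n)^{-\gamma_1/b} &&\text{for super smooth }U.
\end{aligned}
$$

For $\ell\in\{1,\log n\}$, let $\mathcal H_\ell$ contain one triple for each $k\le d+1$ and each integer $1\le M\le\log\log n$, namely
$$h_2=\epsilon^{1/\beta},\qquad h_1=\epsilon^{1/\sigma},\qquad h_0=M^{-1}\min(h_1,\,h_2h_1^{1-k}). \tag{3.3}$$

- For ordinary smooth $U$, take $\epsilon=(C_U^2M^{2b+1}\ell/n)^{1/D_k}$. Take $\sigma=\alpha$ if $2b(k-1)<1$, and $\sigma=\gamma_k$ otherwise.
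- For super smooth $U$, take $\epsilon=M^{\gamma_k}(4C_U/\log n)^{\gamma_k/b}$ and $\sigma=\gamma_k$.

From now on, $\hat m$ is (2.3) with $\mathcal H_1$. For uniform loss, divide $\mathscr X$ into $\lceil n^{1/\min(\alpha,1)}\rceil$ equal cells. On each cell, let $\tilde m$ be the value of (2.3) at the midpoint, computed with $\mathcal H_{\log n}$. Neither estimator uses the constants $L,\lambda,\rho$ of the class, or the order $k$ at a given point.

**Theorem 3.2.** *Let $\alpha>0$, $\beta\ge1$, and let $U$ be ordinary smooth or super smooth. For large $n$, the estimator $\hat m$ satisfies, for all $x\in\mathscr X$ and $1\le k\le d+1$,*
$$\sup_{\mathcal P_k(x)}E\Delta_n^2(x)\le Cr_{n,k}^2,\qquad \sup_{\mathcal P}\mathrm{MISE}\le Cr_{n,1}^2.$$
*The estimator $\tilde m$ satisfies $\sup_{\mathcal P}E\Delta_n^2\le C\bar r_n^2$.*

**Theorem 3.3.** *In the setting of Theorem 3.2, assume (U2) if $U$ is super smooth. Let the class constants satisfy $L\ge L_0$ and $\lambda\le\lambda_0$, for suitable $L_0,\lambda_0>0$ depending only on $\alpha,\beta$. For large $n$, every estimator satisfies, for all $x\in\mathscr X$ and $1\le k\le d+1$,*
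$$\sup_{\mathcal P_k(x)}E\Delta_n^2(x)\ge cr_{n,k}^2,\qquad \sup_{\mathcal P}\mathrm{MISE}\ge cr_{n,1}^2,\qquad \sup_{\mathcal P}E\Delta_n^2\ge c\bar r_n^2,$$
*with one exception. If $U$ is ordinary smooth, $\alpha>k\beta$ and $2b(k-1)=1$, the first bound holds with $(n\log n)^{-1/D_k}$ in place of $r_{n,k}$.*

*If $\alpha\ge\beta$, the same bounds hold when $p$ is also required to be infinitely differentiable with $\|p\|_{\beta+1}\le L$ on $\mathbb R^2$.*

The exception cannot occur when $k=1$ or $b>1/2$. Theorems 3.1 and 3.2 are proved in Appendix E, and Theorem 3.3 in Appendix F.

The following corollary concerns the unimodal setting of Zhou and Huang (2016). Its hypotheses are their conditions (CP1) and (CP2), with the latter imposed on a compact rectangle.

**Corollary 3.1.** *Suppose that $p$ has bounded continuous partial derivatives of orders zero to four. Suppose that, for each $x\in\mathscr X$, the only zero of $p_y(x,\cdot)$ in $\mathscr Y$ is an interior point at which $p_{yy}<0$. Take $\alpha=\beta=3$.*

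*(i) For ordinary smooth $U$, the pointwise mean squared error and the MISE of $\hat m$ are $O(n^{-3/(b+5)})$. The uniform error of $\tilde m$ is $O_P\{(\log n/n)^{3/(2b+10)}\}$.*

*(ii) For super smooth $U$, the corresponding orders are $O\{(\log n)^{-6/b}\}$ and $O_P\{(\log n)^{-3/b}\}$.*

*Under the conditions of Theorem 3.3, these rates are minimax over the members of $\mathcal P(3,3)$ that satisfy these hypotheses with derivative bound $L$.*

Theorems 3.1–3.3 of Zhou and Huang give at best the error rates $n^{-1/(b+4)}$ and $(\log n)^{-2/b}$. These are our minimax rates for the much larger class $\mathcal P(2,2)$. The table compares pointwise rates for a density with four bounded derivatives.

| Setting | Laplace error | Normal error |
|---|---|---|
| Zhou and Huang (2016) | $n^{-1/6}$ | $(\log n)^{-1}$ |
| Same smoothness, $\alpha=3$ | $n^{-3/14}$ | $(\log n)^{-3/2}$ |
| $\alpha=6$, general point | $n^{-2/9}$ | $(\log n)^{-3/2}$ |
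| $\alpha=6$, stationary point | $n^{-6/23}$ | $(\log n)^{-3}$ |

For jointly smooth densities, one would expect the second row from a plug-in estimator with higher-order kernels, in line with multivariate deconvolution theory (Comte and Lacour, 2013). Theorem 3.2 gives that rate with no smoothness of $p$ in $x$, and it gives the faster rates of the last two rows.

## 4. Bandwidth selection

Rule (2.3) selects bandwidths separately at each $x$. By Theorem 3.2, it attains every rate $r_{n,k}$ without knowing $k$. Since $r_{n,2}=o(r_{n,1})$ exactly when $\alpha>\beta$, local selection then gives a strictly faster rate at stationary points.

Zhou and Huang also raised the problem of choosing $h_1$ and $h_2$ jointly from the data. The next result, proved in Appendix F, shows that no such rule is pointwise rate-optimal for all $(\alpha,\beta)$.

**Theorem 4.1.** *Let $U$ be ordinary smooth, $0<\alpha<\alpha'$ and $1\le\beta<\beta'$. If $L$ is large enough and $\lambda$ is small enough, then for large $n$, every estimator and every $x\in\mathscr X$,*
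$$\sup_{\mathcal P(\alpha,\beta')\cup\mathcal P(\alpha',\beta)}E\Delta_n^2(x)\ge cn^{-2/D_1(\alpha,\beta)}.$$

The exponent $D_1$ is strictly decreasing in both arguments. Every estimator therefore misses the minimax rate by a power of $n$ on at least one of the two classes.

## 5. Discussion

The cost of measurement error in modal regression is governed by the mode curve and by the smoothness of the density in the response. When $\alpha\ge\beta$, assuming the same smoothness in the covariate does not change the rates.

Our results require a known error law, a scalar covariate and a rectangle isolating one branch of modes. The estimator is defined by a finite search, and we have not studied its numerical performance. The logarithmic gap in the exceptional case of Theorem 3.3 remains open.

## Appendix A: Technical conditions

For $\gamma>0$, let $\|F\|_\gamma$ be the maximum of the sup norms of the derivatives of $F$ of orders $0,\dots,\lceil\gamma\rceil-1$ and the Hölder seminorms, of exponent $\gamma-\lceil\gamma\rceil+1$, of those of the highest order.

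**(I) Conditions on the density.** Fix $\alpha>0$, $\beta\ge1$, $L,\lambda>0$ and $\rho\in(0,1]$. Let $\mathscr X_\rho=[-\rho,1+\rho]$ and $\mathscr Y_\rho=[-1-\rho,1+\rho]$. A density $p$ on $\mathbb R^2$ belongs to $\mathcal P(\alpha,\beta)$ if there is $m:\mathscr X_\rho\to\mathscr Y$ such that:

- **(P1)** $p\le L$ on $\mathbb R^2$, and $\|p_y(x,\cdot)\|_\beta\le L$ on $\mathscr Y_\rho$ for each $x\in\mathscr X_\rho$.
- **(P2)** $\|m\|_\alpha\le L$ on $\mathscr X_\rho$.
- **(P3)** $-\{y-m(x)\}p_y(x,y)\ge\lambda I(x\in\mathscr X)\{y-m(x)\}^2$ on $\mathscr X_\rho\times\mathscr Y_\rho$.

Continuity and (P3) give $p_y\{x,m(x)\}=0$. Hence, by (P1),
$$|p_y(x,y)|\le L|y-m(x)|\qquad\text{on }\mathscr X_\rho\times\mathscr Y_\rho. \tag{A.1}$$

**(II) Conditions on the kernels,** assumed throughout.

- **(K1)** $K_1$ is a Schwartz probability density, positive on $[-1,1]$, and $\mathcal FK_1$ is supported in $[-1,1]$.
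- **(K2)** $K_2\in C_c^\infty(-1,1)$, $\int K_2=1$, and $\int v^lK_2(v)\,dv=0$ for $1\le l\le d'$.

For $K_1$ one may normalize the squared Fourier transform of a nonzero, nonnegative, even function in $C_c^\infty(-1/2,1/2)$.

**(III) Conditions on the error.**

- **(U1)** $\phi_U$ has no zeros. This is assumed throughout.
- **(U2)** $E|U|^\varsigma<\infty$ for some $\varsigma\in(0,1]$. This is used only for the super smooth lower bounds.

## Appendix B: Relevant existing lemmas

We use three standard facts. For the last two, see Tsybakov (2009, Chapter 2).

**Bernstein's inequality.** If $\xi_1,\dots,\xi_n$ are i.i.d. with $|\xi_1|\le B$ and variance at most $v$, then
$$P(|\bar\xi-E\xi_1|>s)\le2\exp\{-ns^2/(2v+4Bs/3)\}.$$

**Two hypotheses.** The Kullback–Leibler divergence satisfies $\mathrm{KL}(P^n,Q^n)\le n\chi^2(P,Q)$. If it is at most $1/2$, then by Pinsker's inequality the two error probabilities of any test sum to at least $1/2$.

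**Fano's inequality.** If $N\ge16$ and $\mathrm{KL}(P_i,P_0)\le(\log N)/4$ for $1\le i\le N$, then any rule for choosing among $P_1,\dots,P_N$ errs with probability at least $1/2$ under some $P_i$.

## Appendix C: Mean of the score

We prove Lemma 3.1, omitting the subscript $\mathbf h$. Put $v_j=(z-z_j)/h_0$. We have $h_1\le Nh_0\le3h_1$ and $|u|\le1+|v_j|$. The constraint $|\theta_r|\le h_1h_2/h_0$ and the mean value theorem give
$$|P_\theta(z)-y_j|\le Ch_2(1+|v_j|)^d\qquad\text{for all }z\in\mathbb R. \tag{C.1}$$
By (K1), the weight $\pi(z)=(Nh_0)^{-1}\sum_jK_1(v_j)$ satisfies
$$\pi(z)\ge c/h_1\ \text{ for }|u|\le1,\qquad \int\pi(z)(1+|u|)^A\,dz\le C_A\ \text{ for all }A>0. \tag{C.2}$$
Let $G_j(z)$ be the integral of the inner sum in (2.2) against $p(z,y)\,dy$. Then
$$\Psi(\theta)=\frac1{Nh_0}\sum_j\int\mathbf u(z)K_1(v_j)G_j(z)\,dz.$$

**Localization.** Let $R=h_1^{-1/(4d+4)}$ and $Z=\{z:|u|\le R\}$. On $Z$ we have $|P_\theta(z)-\theta_0|\le dh_1^{1/4}$. For $\epsilon_0$ small enough, therefore, $R\ge2$, $Z\subset\mathscr X_\rho$, and $[P_\theta(z)-h_2,P_\theta(z)+h_2]\subset\mathscr Y_\rho$ for all $z\in Z$.

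Outside $Z$, every $|v_j|\ge R/2$. Also $|G_j(z)|\le Ch_2^{-1}(1+|v_j|)^{dd'}$, by (C.1) and $p\le L$. Since $K_1$ is Schwartz, the complement of $Z$ contributes at most $C_Ah_2^{-1}R^{-A}$ for any $A$. This is $O(\epsilon)$ for a large fixed $A$, because $h_1\le\epsilon^{1/\alpha}$ and $h_2=\epsilon^{1/\beta}$.

**Smoothing bias.** For $z\in Z$ and $l\le d'$, integration by parts, (K2) and (P1) give
$$h_2^{-l-2}\int K_2^{(l+1)}\Bigl(\frac{y_j-y}{h_2}\Bigr)p(z,y)\,dy=\int K_2(v)\,\partial_y^{l+1}p(z,y_j-h_2v)\,dv=\partial_y^{l+1}p(z,y_j)+O(h_2^{\beta-l}).$$
Taylor's theorem for $p_y(z,\cdot)$ at $y_j$ and (C.1) now yield
$$|G_j(z)-p_y\{z,P_\theta(z)\}|\le C\{h_2+|P_\theta(z)-y_j|\}^\beta\le C\epsilon(1+|v_j|)^{d\beta}.$$
Consequently,
$$|\Psi(\theta)-\Psi_0|\le C\epsilon,\qquad\text{where }\Psi_0=\int_Z\pi(z)\mathbf u(z)\,p_y\{z,P_\theta(z)\}\,dz. \tag{C.3}$$

**Bounds on $\Psi_0$.** Put $\vartheta=\theta-\theta^*$, $F=P_\theta-m$ and $S=m-P_{\theta^*}$. On $Z$ we have $\vartheta^{\mathsf T}\mathbf u=F+S$, and $|S|\le L\epsilon|u|^\alpha$ by (P2) and (2.1). By (A.1) and (C.2), $|\Psi_0|\le C(|\vartheta|+\epsilon)$. By (P3) and (A.1),
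$$-\vartheta^{\mathsf T}\Psi_0\ge\lambda\int_{Z\cap\mathscr X}\pi F^2-L\int_Z\pi|S||F|.$$
The set $Z\cap\mathscr X$ contains $[x,x+h_1]$ or $[x-h_1,x]$. The Gram matrices of $1,u,\dots,u^d$ on $[0,1]$ and $[-1,0]$ are positive definite. Using $F^2\ge(\vartheta^{\mathsf T}\mathbf u)^2/2-S^2$ and (C.2), we obtain
$$|\vartheta||\Psi_0|\ge c_1|\vartheta|^2-C\epsilon|\vartheta|-C\epsilon^2.$$
Thus $|\Psi_0|\ge c_1|\vartheta|-C\epsilon$ when $|\vartheta|\ge\epsilon$. This inequality is trivial when $|\vartheta|<\epsilon$. Together with (C.3), it proves the lemma. ∎

## Appendix D: Fluctuation of the score

We prove Lemma 3.2. By (C.1) and the decay of $K_1$,
$$|\psi(z,y)|\le\frac{C}{h_1h_2^2}\sum_j(1+|v_j|)^{-2}I(|y-y_j|\le h_2).$$
The sum is bounded by a constant, so its square is at most a constant times itself. Integrating, and using $Nh_0\le3h_1$, gives
$$\sup_y\int|\psi(z,y)|^2dz\le\frac C{h_1h_2^4},\qquad \iint|\psi|^2\le\frac C{h_1h_2^3}.$$
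Write $\kappa=\kappa(1/h_0)\ge1$. The density of $(W,Y)$ is at most $L$, so Plancherel's identity gives
$$E|\psi^*(W,Y)|^2\le L\kappa^2\iint|\psi|^2\le v:=\frac{C\kappa^2}{h_1h_2^3}.$$
The Cauchy–Schwarz inequality on $[-1/h_0,1/h_0]$ gives
$$\sup|\psi^*|\le B:=C\kappa(h_0h_1h_2^4)^{-1/2}.$$
Now $n\epsilon^2/v=c\nu$. Since $h_0/h_1\ge h_2$, we also have
$$\frac{n\epsilon}B=\frac{c\nu\kappa(h_0/h_1)^{1/2}}{\epsilon h_2}\ge c\nu.$$
Bernstein's inequality, applied to each of the $d+1$ coordinates, proves the lemma. ∎

## Appendix E: Convergence rates

**Proof of Theorem 3.1.** Let $C_2=\max(1,1/c_2)$. Consider the event that
$$|\hat\Psi_{\mathbf h}(\theta)-\Psi_{\mathbf h}(\theta)|\le\tfrac12c_1|\theta-\theta^*_{\mathbf h}|+C_2t\epsilon_{\mathbf h}\qquad\text{for all }\mathbf h\in\mathcal H,\ \theta\in\Theta_{\mathbf h}. \tag{E.1}$$
By Lemma 3.2 and $\nu_{\mathbf h}\ge1$, it fails with probability at most
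$$C\sum_{\mathbf h}e^{-\nu_{\mathbf h}t}\sum_{\theta\in\epsilon_{\mathbf h}\mathbb Z^{d+1}}\exp\Bigl(-\frac{c_1c_2|\theta-\theta^*_{\mathbf h}|}{2\epsilon_{\mathbf h}}\Bigr)\le C\sum_{\mathbf h}e^{-\nu_{\mathbf h}t}.$$
On (E.1), the lower bound in Lemma 3.1 gives, for every pair $(\mathbf h,\theta)$,
$$|\theta_0-m(x)|\le|\theta-\theta^*_{\mathbf h}|\le Ct\{|\hat\Psi_{\mathbf h}(\theta)|+\epsilon_{\mathbf h}\}. \tag{E.2}$$
Decrease $\epsilon_0$ so that $Lh_1\le h_1^{1/2}$ for every admissible triple with $\epsilon_{\mathbf h}\le\epsilon_0$. Round each coordinate of $\theta^*_{\mathbf g}$ toward zero to a multiple of $\epsilon_{\mathbf g}$. By (P2) and (3.1), the resulting $\theta^\circ$ lies in $\Theta_{\mathbf g}$. The upper bound in Lemma 3.1 and (E.1) give $|\hat\Psi_{\mathbf g}(\theta^\circ)|\le Ct\epsilon_{\mathbf g}$. The minimum in (2.3) is thus at most $Ct\epsilon_{\mathbf g}$. Apply (E.2) to the minimizer. ∎

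**Proof of Theorem 3.2.** We first check that the triples (3.3) are admissible for large $n$. We have $h_1^\alpha\le\epsilon$ since $\sigma\le\alpha$, and clearly $h_0\le h_1$. Every $\epsilon$ is at most a negative power of $\log n$, while $M\le\log\log n$. Hence $\epsilon\le\epsilon_0$, $Mh_2\le1$ and $Mh_1^k\le1$. The last two inequalities give $h_0\ge h_1h_2$. It remains to bound $\nu_{\mathbf h}$.

Let $U$ be ordinary smooth. If $\sigma=\gamma_k$, then $h_1^k\le h_2$ and $Mh_0=h_1$. Otherwise $\sigma=\alpha>k\beta$, $Mh_0=h_2h_1^{1-k}$, and (3.2) reads
$$D_k=2+\frac{3+2b}\beta+\frac{1-2b(k-1)}\alpha. \tag{E.3}$$
In both cases $\epsilon^2h_1h_2^3(Mh_0)^{2b}=\epsilon^{D_k}$. Therefore
$$\nu_{\mathbf h}\ge n\epsilon^{D_k}/(C_U^2M^{2b})=M\ell.$$

Let $U$ be super smooth. Then $h_0=(4C_U/\log n)^{1/b}$, so $\kappa^2(1/h_0)\le n^{1/2}$ and $\nu_{\mathbf h}\ge n^{1/2}(\log n)^{-C}\ge M\ell$.

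If $p\in\mathcal P_k(x)$, then $h_1^{r-1}|m^{(r)}(x)|\le Lh_1^{k-1}$ for $1\le r\le d$. So the triple $\mathbf g$ with indices $k$ and $M=\lceil L\rceil$ fits at $x$. Theorem 3.1 gives
$$P\{\Delta_n(x)>Ct^2\epsilon_{\mathbf g}\}\le C(d+1)\sum_{M\ge1}e^{-M\ell t}\le Ce^{-\ell t},\qquad t\ge1.$$
For $\ell=1$ we have $\epsilon_{\mathbf g}\le Cr_{n,k}$, and integrating the tail gives the pointwise bound. Integrating the case $k=1$ over $x$ gives the MISE bound.

For $\ell=\log n$ and $k=1$ we have $\epsilon_{\mathbf g}\le C\bar r_n$. On each cell, $m$ varies by at most $L/n\le C\bar r_n$. A union bound over the midpoints shows that $\tilde m$ satisfies
$$P(\Delta_n>Ct^2\bar r_n)\le Cn^{1/\min(\alpha,1)-t}.$$
Integrating over $t\ge1+1/\min(\alpha,1)$ completes the proof. ∎

**Proof of Corollary 3.1.** By the implicit function theorem and uniqueness of the zero, $m$ is $C^3$ on $\mathscr X$. It extends to a $C^3$ curve of zeros of $p_y$ over a neighbourhood of $\mathscr X$, with values in $\mathscr Y$. The function
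$$-\frac{p_y(x,y)}{y-m(x)}=-\int_0^1p_{yy}[x,m(x)+t\{y-m(x)\}]\,dt$$
is continuous, has no zero on $\mathscr X\times\mathscr Y$, and is positive on the curve. By connectedness and compactness, it is at least some $\lambda>0$ on some $\mathscr X_\rho\times\mathscr Y_\rho$. Hence $p\in\mathcal P(3,3)$ for suitable constants.

Apply Theorem 3.2 with $D_1=(2b+10)/3$ and $\gamma_1=3$. Optimality follows from the last assertion of Theorem 3.3, since the curves constructed in Appendix F lie in the interior of $\mathscr Y$. ∎

## Appendix F: Lower bounds

As in Fan (1991), we add high-frequency perturbations to a heavy-tailed density. The additional difficulty is to move the mode curve by a prescribed smooth function while removing the low frequencies in $x$ for every $y$.

Fix $x_0\in\mathscr X$ and $k\le d+1$. It suffices to treat $\rho=1$. For small $\epsilon$, put $H=\epsilon^{1/\alpha}$ and $h=\epsilon^{1/\beta}$, so that $\epsilon\le h$. A *centre* $z$ means $x_0$ if $k\ge2$, and any point of $\mathscr X$ if $k=1$.

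### F.1 Constructing the perturbations

Take $\Gamma\in C_c^\infty(-3,3)$ with $\Gamma(v)=v$ on $[-2,2]$. We construct:

- a fixed smooth curve $m_0:\mathbb R\to[-1/2,1/2]$ with bounded derivatives and $m_0^{(r)}(x_0)=0$ for $1\le r<k$;
- shifts $s_z(x)=\epsilon\zeta\{(x-z)/H\}$, where $\zeta$ is a fixed Schwartz function equal to one on $[-1/4,1/4]$;
- smooth perturbations, vanishing for $|y|\ge1$, of the form
$$q_z(x,y)=h\sum_{j\in J}a_j(x)\Gamma(y/h-j),\qquad |J|\le C/h.$$

They will have the following properties.

**(a)** $\partial_yq_z(x,y)=s_z(x)$ whenever $x\in[-1,2]$ and $|y-m_0(x)|\le h$.

**(b)** There are numbers $\delta_j\le\epsilon^{1/\gamma_k}$ such that $\mathcal Fa_j=0$ on $[-c/\delta_j,c/\delta_j]$ and
$$|a_j(x)|\le C\epsilon(1+x^2)^{-2},\qquad \int(1+x^2)a_j^2\le C\epsilon^2\delta_j.$$

**(c)** For centres $z_i$ more than $60H$ apart, and all $r,l\ge0$,
$$\sum_i|q_{z_i}|\le C\epsilon(1+x^2)^{-2},\qquad \sum_i|\partial_x^r\partial_y^lq_{z_i}|\le C_{r,l}\,\epsilon h^{1-l}\min(h,H)^{-r}.$$

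**Case 1: $\alpha\le k\beta$.** Take $m_0=0$. Choose a smooth function $\varpi$ of period one and mean zero that equals $1/K_1$ on $[-1/4,1/4]$, and put $\zeta=K_1\varpi$. Expanding $\varpi$ in its Fourier series shows that $\mathcal F\zeta=0$ on $[-1,1]$. Take $J=\{0\}$, $a_0=s_z$ and $\delta_0=H$. Property (a) is immediate. Properties (b) and (c) follow by scaling and the rapid decay of $\zeta$ and its derivatives.

**Case 2: $\alpha>k\beta$.** Now $h<H^k$. Let $Q(x)=3^{-k}(x-x_0)^k/2$. Let $m_0$ be $Q$ times a smooth $[0,1]$-valued cutoff that equals one on $[-1,2]$ and vanishes outside $[-2,3]$. Take $\zeta\in C_c^\infty(-1,1)$.

Choose $\varphi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\varphi(v-j)=1$. Choose a $[0,1]$-valued $e\in C_c^\infty(-5,5)$ equal to one on $[-4,4]$. Define
$$t_j=s_z\,\varphi(Q/h-j),\qquad e_j=e(Q/h-j),\qquad E_j=\{x:|Q(x)-jh|\le5h\},$$
$$J=\{j:t_j\not\equiv0\},\qquad \delta_j=h^{1/k}(1+|j|)^{1/k-1}.$$
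For $j\in J$,
$$|jh-Q(z)|\le2H^k. \tag{F.1}$$
For small $\epsilon$ it follows that $E_j\subset[-1,2]$ and $h\le\delta_j\le h^{1/k}$. The Lebesgue measure of $E_j$ satisfies
$$|E_j|\le Ch^{1/k}\{(|j|+5)^{1/k}-(|j|-5)_+^{1/k}\}\le C\delta_j.$$

We remove the low frequencies of $t_j$ without changing it where $e_j=1$. The contraction argument is of the kind used by Donoho and Stark (1989). Let $V$ be a real Schwartz function with $\mathcal FV=1$ on $[-1,1]$. Put $V_j(x)=T_jV(T_jx)$, where $T_j=c/\delta_j$ and $c$ is small enough that $T_j\|V\|_\infty|E_j|\le1/2$. For small $\epsilon$, $T_j\ge1$.

The map $G\mapsto t_j+e_j(V_j*G)$ is a sup-norm contraction, with constant $1/2$, on the continuous functions vanishing outside $E_j$. Its fixed point $G_j$ is smooth, and $\|G_j\|_\infty\le2\|t_j\|_\infty\le C\epsilon$. Set
$$a_j=G_j-V_j*G_j=t_j-(1-e_j)(V_j*G_j). \tag{F.2}$$

To prove (a), let $|y-Q(x)|\le h$. If $\Gamma'(y/h-j)\ne0$, then $|Q(x)/h-j|\le4$, so $a_j(x)=t_j(x)$. If $t_j(x)\ne0$, then $|y/h-j|\le2$, so $\Gamma'(y/h-j)=1$. Therefore $\partial_yq_z=\sum_jt_j=s_z$.

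For (b), the first form in (F.2) gives $\mathcal Fa_j=0$ on $[-T_j,T_j]$. The pointwise bound follows from
$$|V_j*G_j(x)|\le C\epsilon\sup_{x'\in[-1,2]}|V\{T_j(x-x')\}|.$$
Young's inequality gives
$$\|(1+|x|)a_j\|_2\le\{1+\|(1+|x|)V_j\|_1\}\,\|(1+|x|)G_j\|_2\le C\epsilon\delta_j^{1/2}.$$

For (c), we have $|t_j^{(r)}|\le C\epsilon h^{-r}$, $|e_j^{(r)}|\le Ch^{-r}$ and $|(V_j*G_j)^{(r)}|\le C\epsilon T_j^r\le C\epsilon h^{-r}$. Thus $|a_j^{(r)}|\le C\epsilon h^{-r}$. At most six indices $j$ contribute to $q_z$ at any $y$, which proves (c) for one centre. By (F.1), $q_z$ vanishes unless $|y-Q(z)|\le5H^k$. When $k=1$, these strips are disjoint for centres more than $60H$ apart. This proves (c).

### F.2 Constructing the densities

Let $f$ be a smooth density with bounded derivatives, constant on $[-1,2]$, with $f(x)\ge c(1+x^2)^{-1}$. Let $g$ be a smooth compactly supported density that equals a positive, even, strictly concave quadratic on $[-3,3]$. For a curve $\mu:\mathbb R\to[-1,1]$, put $p^\mu(x,y)=f(x)g\{y-\mu(x)\}$. For a constant $\tau>0$,
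$$p^\mu_y(x,y)=-\tau\{y-\mu(x)\}\qquad\text{on }[-1,2]\times[-2,2]. \tag{F.3}$$
Given centres as in (c), a binary vector $\omega$ and a small constant $\eta>0$, define
$$p_\omega=p^{m_0}+\tau\eta\sum_i\omega_iq_{z_i},\qquad m_\omega=m_0+\eta\sum_i\omega_is_{z_i}.$$
By (b), each $q_{z_i}$ integrates to zero. By (c), for small $\epsilon$, $p_\omega$ is a bounded density with
$$p_\omega(x,y)\ge c(1+x^2)^{-1}\qquad\text{for }|y|\le1. \tag{F.4}$$

For $\eta$ small enough, $|m_\omega-m_0|\le C\eta\epsilon\le h$. Then (a) and (F.3) give $\partial_yp_\omega\{x,m_\omega(x)\}=0$ on $[-1,2]$. Also, by (c),
$$\partial_y^2p_\omega\le-\tau+C\tau\eta\epsilon/h\le-\tau/2\qquad\text{on }[-1,2]\times[-2,2].$$
So (P3) holds with curve $m_\omega$ and $\lambda_0=\tau/2$.

If the derivatives of $F$ of each order $r\le\lceil\gamma\rceil$ are bounded by $B\delta^{-r}$, with $\delta\le1$, then $\|F\|_\gamma\le CB\delta^{-\gamma}$. To see this, treat increments shorter and longer than $\delta$ separately. Since $\epsilon=H^\alpha=h^\beta$, it follows that $\|m_\omega\|_\alpha$ and $\|\partial_yp_\omega(x,\cdot)\|_\beta$ are bounded by a constant $L_0$. Thus $p_\omega\in\mathcal P$. If $\alpha\ge\beta$, then $H\ge h$, and (c) also gives $\|p_\omega\|_{\beta+1}\le L_0$ on $\mathbb R^2$.

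With the single centre $x_0$, both densities belong to $\mathcal P_k(x_0)$, because $s_{x_0}$ is constant near $x_0$.

### F.3 Bounding the divergence

Let $\chi^2$ be the divergence between the laws of $(W,Y)$ under two densities $p_\omega$ whose indices differ only at a centre $z$. Convolutions below act on the first variable. Since $1+(w-u)^2\le2(1+w^2)(1+u^2)$, (F.4) shows that both observation densities are at least $c(1+w^2)^{-1}$ for $|y|\le1$.

**Ordinary smooth error.** Apply Plancherel's identity to $a_j*f_U$ and to $w(a_j*f_U)(w)$. Definition 3.1 and (b) give
$$\int(1+w^2)(a_j*f_U)^2\le C\delta_j^{2b}\int(1+x^2)a_j^2\le C\epsilon^2\delta_j^{1+2b}.$$
The supports of the functions $\Gamma(y/h-j)$ have bounded overlap, so
$$\chi^2\le C\epsilon^2h^3\sum_{j\in J}\delta_j^{1+2b}.$$
In Case 1 the sum is $H^{1+2b}$. In Case 2, put $\chi_0=1-2b(k-1)$. By (F.1),
$$\sum_{j\in J}\delta_j^{1+2b}\le Ch^{(1+2b)/k}\sum_{1\le j\le3H^k/h}j^{-1+\chi_0/k}\le C\begin{cases}h^{2b}H^{\chi_0},&\chi_0>0,\\ h^{(1+2b)/k}\log(1/\epsilon),&\chi_0=0,\\ h^{(1+2b)/k},&\chi_0<0.\end{cases}$$
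Comparing with (3.2) and (E.3), we obtain in both cases
$$\chi^2\le C\epsilon^{D_k}, \tag{F.5}$$
with an extra factor $\log(1/\epsilon)$ in the exceptional case of Theorem 3.3.

**Super smooth error.** By (c) and (F.4), $|q_z|\le Cp_\omega$. Hence
$$\chi^2\le C\iint|q_z*f_U|\le Ch^2\sum_{j\in J}\|a_j*f_U\|_1.$$
Split the last integral at $|w|=R\ge1$. Use Cauchy–Schwarz and Plancherel inside, and (b) and (U2) outside. For a constant $c_3>0$,
$$\|a_j*f_U\|_1\le CR^{1/2}\exp(-c_3\delta_j^{-b})+CR^{-\varsigma}.$$
Taking $R=\exp(c_3\delta_j^{-b})$ gives
$$\chi^2\le C\exp(-c\epsilon^{-b/\gamma_k}). \tag{F.6}$$

### F.4 Concluding Theorem 3.3

**Pointwise error.** Use the single centre $x_0$. Take $\epsilon=c_4r_{n,k}$, or $\epsilon=c_4(n\log n)^{-1/D_k}$ in the exceptional case. For small $c_4$ and large $n$, (F.5) or (F.6) gives $n\chi^2\le1/2$. The two curves differ by $\eta\epsilon$ at $x_0$. By Appendix B, any estimator errs by at least $\eta\epsilon/2$ with probability at least $1/4$ under one of the two densities.

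**MISE.** Take $k=1$, the same $\epsilon$, and centres $z_i=iAH$ for $1\le i\le N_0=\lfloor1/(AH)\rfloor-1$. Let $I_i=[z_i-H/4,z_i+H/4]\subset\mathscr X$. By the decay of $\zeta$, we can fix $A>60$ such that, for all $\omega$ and $i$,
$$\Bigl|\frac{m_\omega-m_0}{\eta\epsilon}-\omega_i\Bigr|\le\frac14\qquad\text{on }I_i. \tag{F.7}$$
Let $\check m$ be any estimator; we may assume that it is square integrable on $\mathscr X$. Let $\hat\omega_i$ indicate that the average of $(\check m-m_0)/(\eta\epsilon)$ over $I_i$ exceeds $1/2$. If $\hat\omega_i\ne\omega_i$, then (F.7) and Jensen's inequality give
$$\int_{I_i}(\check m-m_\omega)^2\ge H\eta^2\epsilon^2/32.$$
Following Assouad's method, draw $\omega$ uniformly. Conditioning on the other coordinates and using $n\chi^2\le1/2$ gives $P(\hat\omega_i\ne\omega_i)\ge1/4$. The average MISE is therefore at least $cN_0H\epsilon^2\ge c\epsilon^2$.

**Uniform error.** For super smooth $U$, the pointwise bound suffices. For ordinary smooth $U$, take $k=1$ and $\epsilon=c_4\bar r_n$, with centres as in the MISE argument. Let $\omega$ range over the $N_0$ unit vectors. By (F.7), the curves are at least $\eta\epsilon/2$ apart in sup norm. By (F.5), each sample law has Kullback–Leibler divergence at most $Cc_4^{D_1}\log n$ from the law with $\omega=0$. Also $\log N_0\ge(\log n)/(2\alpha D_1)$ for large $n$. Fano's inequality applies when $c_4$ is small.

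The last assertion of the theorem follows from the joint smoothness bound in F.2. ∎

### F.5 Concluding Theorem 4.1

Use the construction for $(\alpha,\beta)$ with $k=1$ and the single centre $x_0$. Put $m_1=m_0+\eta s_{x_0}$, and compare
$$p^{m_1}\qquad\text{and}\qquad p^{m_1}-\tau\eta q_{x_0}.$$
The first density has curve $m_1$, and its $y$-derivatives of every order are bounded independently of $\epsilon$. It lies in $\mathcal P(\alpha,\beta')$.

By (a) and (F.3), the $y$-derivative of the second vanishes on $m_0$ over $[-1,2]$. Since $m_0$ is a fixed smooth curve, the estimates of F.2 place this density in $\mathcal P(\alpha',\beta)$.

Both densities satisfy (F.4), so (F.5) applies. Their curves differ by $\eta\epsilon$ at $x_0$. The two-point argument with $\epsilon=c_4n^{-1/D_1(\alpha,\beta)}$ completes the proof. ∎
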